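\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\negl}{\mathrm{negl}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\title[The Circular Law for Random Tensors]{The Circular Law for Normalized Random Tensors\\ of Arbitrary Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
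We prove the circular law, in probability, for square matrices whose columns are independent normalized simple random tensors in $\R^{n^d}$. The coordinates of the factors are i.i.d.\ and symmetric with a finite fourth moment, and they may be discrete. The only condition on the size is $n^d\to\infty$, with one exception: the law fails for random signs with $n=2$. For unnormalized tensors with symmetric sub-Weibull coordinates of nonconstant modulus and $n\to\infty$, we find a phase transition at $d\asymp n$ and identify the limit in each phase. These results follow from a general theorem. It gives the circular law for i.i.d.\ centered isotropic columns in $\C^N$ whose lengths concentrate and whose marginals have kurtosis below $N$, both by a margin exceeding every power of $\log N$. It assumes neither independence within a column nor anti-concentration.
\end{abstract}

\maketitle

\section{Introduction}

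The circular law is the basic limit theorem for non-Hermitian random matrices. If an $N\times N$ matrix $A$ has i.i.d.\ entries distributed as $\xi/\sqrt N$, where $\xi$ is centered with unit variance, then its eigenvalue distribution
\[
\mu_A=\frac1N\sum_{i=1}^N\delta_{\lambda_i(A)}
\]
converges to the uniform measure on the unit disc. This form is due to Tao and Vu \cite{TV}, following Girko \cite{Girko}, Bai \cite{Bai} and many others; see \cite{BC}.

We study matrices whose columns are \textbf{simple random tensors} $x_1\otimes\cdots\otimes x_d$, where the $x_k$ are independent random vectors in $\R^n$ and $N=n^d$. Vershynin \cite{Ver} proved concentration for Euclidean functions of sub-gaussian tensors. He deduced that $(1-\varepsilon)N$ of them are well conditioned when $d=o(\sqrt{n/\log n})$. Zhao \cite{Zhao} took up the concentration problem for the \textbf{sub-Weibull class} $\mathcal S_\alpha$, $\alpha\in[1,2]$, which consists of the variables with $\E\exp(|\xi/K|^\alpha)\le2$ for some $K$. Behind this work is the question of how closely a random tensor imitates a vector with independent coordinates.

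\subsection{Square matrices}
Euclidean concentration controls the distance from a column to a subspace of large codimension. For a square matrix one usually needs the distance to a hyperplane. For tensors this is an anti-concentration problem for a polynomial of degree $d$ with unknown coefficients.

There is little randomness available for this purpose. If $n$ is fixed and the coordinates are signs, a column of length $N$ is generated by $O(\log N)$ bits. For $n=3$ the matrix is even singular with probability tending to one, since its $3^d$ columns are drawn from only $4^d$ directions. We show that the hyperplane problem can be avoided altogether.

\subsection{New results}
Throughout, convergence of $\mu_A$ means weak convergence in probability. Our first result has no restriction on the degree.

\begin{theorem}\label{thm:normalized}
Let $\xi$ be a symmetric real random variable with $\E\xi^2=1$ and $\E\xi^4<\infty$. Let $x_1,\dots,x_d\in\R^n$ be independent vectors of i.i.d.\ copies of $\xi$, each conditioned to be nonzero. Assume $n\ge2$, and assume $n\ge3$ if $|\xi|$ is constant. Let $A$ have $N=n^d$ independent columns distributed as
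\[
\frac{x_1}{\|x_1\|}\otimes\cdots\otimes\frac{x_d}{\|x_d\|}.
\]
Then $\mu_A$ converges to the circular law along every sequence $(n,d)$ with $n^d\to\infty$.
\end{theorem}

The exception is necessary. For signs with $n=2$, the columns are signed uniform samples from one orthonormal basis. Hence $0$ is an eigenvalue of multiplicity at least $(1/e-o(1))N$ with high probability.

Without normalization, the lengths of the factors cause a phase transition. Let $\omega\ge0$ be a random variable with $\E\omega^2=1$. Let $\mu_\omega$ be the rotation invariant probability measure on the unit disc given by
\begin{equation}\label{eq:limit}
\mu_\omega\{|z|>r\}=t_\omega(r),\qquad \E\frac{\omega^2}{t_\omega(r)\,\omega^2+r^2}=1\qquad(0<r<1).
\end{equation}
By Jensen's inequality, this is the circular law exactly when $\omega=1$ almost surely.

\begin{theorem}\label{thm:transition}
Let $A$ have $n^d$ independent columns distributed as $n^{-d/2}x_1\otimes\cdots\otimes x_d$, and let $n\to\infty$.
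\begin{enumerate}
\item[(a)] Suppose all coordinates are i.i.d.\ copies of a fixed symmetric $\xi\in\mathcal S_\alpha$ of unit variance, and $d(\E\xi^4-1)/n\to\gamma\in[0,\infty]$. If $\gamma=0$, then $\mu_A$ converges to the circular law. If $0<\gamma<\infty$, it converges to $\mu_\omega$, where $\log\omega^2\sim N(-\gamma/2,\gamma)$. If $\gamma=\infty$, it converges to $\delta_0$.
\item[(b)] Suppose only that the coordinates are independent and centered, with unit variance and uniformly bounded fourth moments. If $d=n^{o(1)}$, then $\mu_A$ converges to the circular law.
\end{enumerate}
\end{theorem}

Our main result, Theorem~\ref{thm:main}, makes no reference to tensors. Its simplest case says that the circular law holds for i.i.d.\ columns $X\in\C^N$ with $\E X=0$ and $\E XX^*=I/N$, provided that
\begin{equation}\label{eq:simple}
N\sup_{\|u\|=1}\E|u^*X|^4+\E(\|X\|^2-1)^2=O(\log^{-k}N)\quad\text{for every }k.
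\end{equation}
For an isotropic unit vector the left side is always at most $1$, and the exception above shows that this trivial bound is not enough.

For example, the circular law holds if the coordinates of $\sqrt NX$ are $4$-wise independent uniform signs. Three-wise independence does not suffice, since the exceptional tensor has that property. Condition \eqref{eq:simple} also holds for the normalized multilinear part $(\prod_{i\in S}x_i)_{|S|=d}$ of the symmetric sign tensor $x^{\otimes d}$ whenever $1\le d\le n/10$. Indeed, Bonami's inequality bounds its left side by $9^d/\binom nd$.

\subsection{Related results}
The Hermitian matrix $AA^*$ with tensor columns has been studied extensively. Ambainis, Harrow and Hastings \cite{AHH} treated fixed $d$, and Lytova \cite{Lyt} treated $d=o(n)$. Collins, Yao and Yuan \cite{CYY} found a transition in its moments at $d\asymp n$. Yuan \cite{Yuan} computes moments for unrestricted $d$ when $n\to\infty$. For general independent columns, Bai and Zhou \cite{BZ} derived the Marchenko--Pastur law from concentration of quadratic forms. These results do not determine the eigenvalues of $A$.

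Circular laws with dependent entries are known in several settings, including unconditional log-concave rows \cite{Ada} and exchangeable entries \cite{ACW}. For sparse i.i.d.\ matrices see \cite{RT,SSS}. These proofs use anti-concentration estimates specific to the model. We know of no earlier circular law for tensors of growing degree, or under moment assumptions of the form \eqref{eq:simple} alone. Formula \eqref{eq:limit} is the Haagerup--Larsen formula \cite{HL} for a circular element multiplied by a free positive element.

\subsection{Our approach}
As in Girko's method, the task is to bound $|\det(A-z)|$ from below for most $z$. The new step is to use many values of $z$ at once. A polynomial of degree $N$ has almost constant modulus on most discs of radius $N^{-5}$. So if $A-z$ has $r$ extremely small singular values at a typical $z$, it has a comparable number at each of $h$ nearby points. Approximate eigenspaces for distinct eigenvalues are linearly independent, and together they span about $hr$ dimensions.

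The span of the right eigenspaces shows that at least about $hr$ columns take part in the near dependence. The span of the left eigenspaces shows that each of those columns obeys about $hr$ affine constraints determined by the other columns. We take $hr\approx N/\log^3N$. Thus the ``invertibility via distance'' argument of Rudelson and Vershynin \cite{RV} can be run in almost linear codimension.

A tensor of high degree can still lie in a subspace of this codimension with constant probability. However, our constraints span a nearly invariant subspace of $A^*$, and we show that such subspaces never have this defect. The proof uses a variational inequality for resolvents, which also identifies the limit law. That inequality adapts the decomposition into creation and annihilation parts used by Lehner \cite{Leh} for free operators, and by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW} for random matrices. We do not use the concentration theorems of \cite{Ver,Zhao}.

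\subsection{Organization}
Section 2 defines the general model, and Section 3 shows that tensors belong to it. Section 4 proves the variational inequality, which Section 5 applies to nearly invariant subspaces. Section 6 controls the smallest singular values. The main theorem is proved in Section 7.

\section{The Probabilistic Setting}

We separate each column into a scalar weight and a vector of almost unit length. Let $N\to\infty$ along any sequence, and put $\Lambda=\log N$ and $\tau=N^{-1}\tr$. Inequalities are asserted for all sufficiently large $N$. We write $\|\cdot\|$ for the Euclidean and operator norms, $P_F$ for the orthogonal projection onto $F$, and $s_1\le s_2\le\cdots$ for singular values in \emph{increasing} order. A quantity is \textbf{negligible}, written $\negl$, if it is $O(\Lambda^{-k})$ for every fixed $k$.

\begin{definition}[Admissible Columns]\label{def:adm}
A sequence of random vectors $X=w\theta\in\C^N$, with $w\ge0$, is admissible with limit weight $\omega$ if the following hold.
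\begin{enumerate}
\item $\E[\theta\mid w]=0$ and $\E[\theta\theta^*\mid w]=I/N$.
\item The quantity
\[
\chi:=N\,\E\sup_{\|u\|=1}\E\big[|u^*\theta|^4\mid w\big]+\E(\|\theta\|^2-1)^2
\]
is negligible.
\item $\E w^2=\E\omega^2=1$, the weight $w$ converges in law to $\omega$, and $\PP(w\notin[\Lambda^{-1},\Lambda])$ is negligible.
\end{enumerate}
\end{definition}

\begin{remark}
For $w=1$ this is the setting of \eqref{eq:simple}. Note that $\chi\ge1/N$ and $\E\|\theta\|^4\le1+\chi$.
\end{remark}

\begin{definition}[The Rescaled Shift]
Let $A$ have i.i.d.\ admissible columns $X_j=w_j\theta_j$, $1\le j\le N$. Let $\hat w_j$ be the point of $[\Lambda^{-1},\Lambda]$ nearest to $w_j$. Call $j$ exceptional if $\hat w_j\ne w_j$. For $z\in\C$, let $M=M_z$ be the matrix with columns
\[
y_j=\theta_j-ze_j/\hat w_j ,
\]
and put $\zeta=\diag(\zeta_j)$ with $\zeta_j=\bar z/\hat w_j$.
\end{definition}

\begin{remark}
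The matrices $M$ and $(A-z)\diag(\hat w_j)^{-1}$ differ only in the exceptional columns, whose expected proportion is negligible.
\end{remark}

Suppose that a matrix $Q$ depends only on the weights and on $(\theta_i)_{i\ne j}$, and that $\|Q\|_{HS}\le K$. Isotropy and Minkowski's inequality, applied to the rows of $Q$, give
\begin{equation}\label{eq:moments}
\E\|Q\theta_j\|^2\le K^2/N,\qquad \E\|Q\theta_j\|^4\le K^4\chi/N.
\end{equation}
The first bound also holds conditionally on the weights.

\section{Moments of High-Degree Tensors}

The kurtosis of a tensor may grow exponentially in $d$. Here we check that it grows more slowly than the dimension. For a random vector $\vartheta\in\R^n$, put $\kappa(\vartheta)=n\sup_{\|u\|=1}\E|u^*\vartheta|^4$.

\begin{lemma}\label{lem:kurt}
If $\vartheta,\vartheta'$ are independent, then $\kappa(\vartheta\otimes\vartheta')\le\kappa(\vartheta)\kappa(\vartheta')$. If $\vartheta$ is a unit vector whose law is invariant under signed permutations, and $\beta=\E\vartheta_1^2\vartheta_2^2$, then $\beta\le n^{-2}$ and
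\begin{equation}\label{eq:kappa}
\kappa(\vartheta)=\max\big\{\E\|\vartheta\|_4^4,\ n^{-1}+2(n-1)\beta\big\}\le3\,\E\|\vartheta\|_4^4.
\end{equation}
\end{lemma}

\begin{proof}
By Minkowski's inequality, real $u$ suffice in the definition, and $\E\|Q\vartheta\|^4\le n^{-1}\kappa(\vartheta)\|Q\|_{HS}^4$ for every $Q$. A marginal of $\vartheta\otimes\vartheta'$ has the form $(\vartheta')^TQ\vartheta$ with $\|Q\|_{HS}=1$. Integrating first in $\vartheta'$ gives the first claim.

In the invariant case, $\E\|\vartheta\|_4^4=1-n(n-1)\beta\ge1/n$. For real unit $u$,
\[
\E(u^T\vartheta)^4=\|u\|_4^4\,\E\vartheta_1^4+3\beta(1-\|u\|_4^4).
\]
This is affine in $\|u\|_4^4\in[1/n,1]$, and the two endpoints give \eqref{eq:kappa}.
\end{proof}

\begin{proposition}\label{prop:tensor}
The columns in Theorem~\ref{thm:normalized} and Theorem~\ref{thm:transition}(b) are admissible with $\omega=1$. For $\gamma<\infty$, those in Theorem~\ref{thm:transition}(a) are admissible with $\log\omega^2\sim N(-\gamma/2,\gamma)$.
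\end{proposition}

\begin{proof}
For Theorem~\ref{thm:normalized}, take $w=1$ and $\vartheta=x_1/\|x_1\|$. Invariance under signed permutations gives condition (1). The first term in the maximum \eqref{eq:kappa} is less than $1$ because $\beta>0$. The second is at most $(3n-2)/n^2$, which is less than $1$ for $n\ge3$. For $n=2$ it equals $1$ only if $|\xi|$ is constant. Moreover $\E\|\vartheta\|_4^4\le C/n$, since $\PP(\|x_1\|^2<n/2)\le C/n$ by Chebyshev's inequality. Hence $\kappa(\vartheta)\le n^{-c}$ for all permitted $n$, with $c=c(\xi)>0$. Lemma~\ref{lem:kurt} gives $\chi\le N^{-c}$.

For Theorem~\ref{thm:transition}(b), take $w=1$. Then $\chi\le(C/n)^d+(1+C/n)^d-1$. This is negligible because $d$ and $\Lambda$ are $n^{o(1)}$.

In Theorem~\ref{thm:transition}(a), the case of constant $|\xi|$ has been covered, so we may assume $d=O(n)$. Put $R_k=\|x_k\|^2/n$, $w^2=\prod_kR_k$ and $\theta=\bigotimes_k\vartheta_k$, where $\vartheta_k=x_k/\|x_k\|$. If $x_k=0$, let $\vartheta_k$ be an independent normalized sign vector. Condition on the multiset of absolute values of the coordinates of each $x_k$. This fixes $w$ and leaves the $\vartheta_k$ independent and invariant under signed permutations. So (1) holds, and $\chi\le\prod_k3\E\|\vartheta_k\|_4^4\le(C/n)^d$.

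For (3), Rosenthal's inequality gives $\E|R_k-1|^p\le C_pn^{-p/2}$ for all $p\ge2$. Since $\Lambda=O(n\log n)$, the event $\min_kR_k<1/2$ has negligible probability. For each fixed real $s$, Taylor's formula and $\E R_k=1$ give $\E R_k^s\one_{\{R_k\ge1/2\}}\le1+C_s/n$. Thus $\E w^{2s}\one_{\{\min R_k\ge1/2\}}=O_s(1)$, and $\PP(w\notin[\Lambda^{-1},\Lambda])$ is negligible.

Finally, $\sum_k(R_k-1)$ converges in law to $N(0,\gamma)$ by the central limit theorem. The moment bounds give $\sum_k(R_k-1)^2\to\gamma$ and $\sum_k|R_k-1|^3\to0$ in probability. Expanding $\log w^2=\sum_k\log R_k$ finishes the proof.
\end{proof}

\section{A Variational Inequality for Resolvents}

Quadratic forms in an admissible vector need not concentrate. We therefore replace the usual self-consistent equation by an inequality that needs only \eqref{eq:moments}.

Fix $k$. In this section $|z|$ and $t$ lie in $[\Lambda^{-k},\Lambda^k]$, the matrix $H\succeq\Lambda^{-k}I$ is deterministic, and
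\[
G=(MM^*+H)^{-1},\qquad a=(t+|\zeta|^2)^{-1}=\diag(a_j),\qquad m=m(t)=\E a_1.
\]
We write $x\lesssim y$ if $x\le\Lambda^{C(k)}y$. Negligible errors are uniform in $z,t,H$. For random matrices, put $(P,Q)=\E\tau(P^*Q)$ and $\|P\|_\tau^2=(P,P)$.

Let $\E_j$ integrate out $\theta_j$, with all weights and all other $\theta_i$ fixed, and let $\Delta_j=1-\E_j$. These are commuting orthogonal projections, so
\begin{equation}\label{eq:swap}
(\Delta_iP,\Delta_jQ)=(\Delta_jP,\Delta_iQ).
\end{equation}

\begin{lemma}\label{lem:diff}
Almost surely $\|\Delta_jG\|_{HS}\lesssim1$. For $i\ne j$, the variables $\delta_{ij}=\|\Delta_i\Delta_jG\|_{HS}$ satisfy $\delta_{ij}\lesssim1$ and $\sum_{i\ne j}\E\delta_{ij}^2\lesssim N$.
\end{lemma}

\begin{proof}
Put $K=\Lambda^k$, and let superscripts denote deletion of columns of $M$. The matrix $G^{(j)}-G$ has rank at most one and norm at most $K$, and $\Delta_jG^{(j)}=0$. This gives both almost sure bounds.

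Next, $\Delta_i\Delta_jG=\Delta_i\Delta_jD$ with $D=G-G^{(i)}-G^{(j)}+G^{(ij)}$. Let
\[
\Gamma=I_2+[y_i,y_j]^*G^{(ij)}[y_i,y_j],\qquad c_{ij}=\Gamma_{12}/\sqrt{\Gamma_{11}\Gamma_{22}},
\]
and $U=G^{(ij)}[y_i/\sqrt{\Gamma_{11}},y_j/\sqrt{\Gamma_{22}}]$. Then $\|U\|_{HS}^2\le2K$, and Woodbury's formula gives
\[
D=U\Big(I_2-\begin{pmatrix}1&c_{ij}\\ \bar c_{ij}&1\end{pmatrix}^{-1}\Big)U^*.
\]
Hence $\|D\|_{HS}\le4K|c_{ij}|$ if $|c_{ij}|\le1/2$. The same bound holds otherwise, since $\|D\|_{HS}\le2K$.

The matrix $\Gamma^{-1}$ is the $\{i,j\}$ block of the contraction $\tilde G=(I+M^*H^{-1}M)^{-1}$. So $|c_{ij}|^2=b_ib_j|\tilde G_{ij}|^2$, where $b_i=1/\tilde G_{ii}\le1+K\|y_i\|^2$. Using $2b_ib_j\le b_i^2+b_j^2$, we get $\sum_{i\neq j}\E|c_{ij}|^2\le\sum_i\E b_i^2\lesssim N$.
\end{proof}

Define the row vectors $v_j=\theta_j^*\E_jG$ and $l_j=\one_{\{\|\theta_j\|\le2\}}\theta_j^*\Delta_jG$, and the matrices
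\[
V=\sum_je_jv_j,\qquad L=\sum_je_j\theta_j^*\Delta_jG,\qquad Y=\sum_j\Delta_j(\theta_jl_j).
\]
Then $\Delta_jv_j=v_j$. Since $\E\|\theta\|^2\one_{\{\|\theta\|>2\}}\le\chi$, we have
\begin{equation}\label{eq:split}
M^*G=V+L-\zeta G,\qquad (G,Y)=\frac1N\sum_j\E\|l_j\|^2=\|L\|_\tau^2+\negl.
\end{equation}

\begin{lemma}[Approximate Orthogonality]\label{lem:orth}
Let $Q$ depend only on the weights, with $\|Q\|\lesssim1$. Then
\begin{enumerate}
\item[(i)] $(V,QV)=\E[\tau(Q)\tau(G^2)]+\negl$;
\item[(ii)] $(V,QY)=\negl$;
\item[(iii)] $(Y,aY)\le m\|L\|_\tau^2+\negl$.
\end{enumerate}
\end{lemma}

\begin{proof}
We expand each expression as a sum over $i,j$, and use \eqref{eq:swap} when $i\ne j$. In that case $\Delta_jv_i=\theta_i^*\E_i\Delta_jG$, to which \eqref{eq:moments} applies, and $\|\Delta_il_j\|\le2\delta_{ij}\one_{\{\|\theta_j\|\le2\}}$.

(i) The diagonal terms sum to $N^{-2}\sum_j\E[Q_{jj}\|\E_jG\|_{HS}^2]$. Lemma~\ref{lem:diff} gives $|\|\E_jG\|_{HS}^2-\|G\|_{HS}^2|\lesssim\sqrt N$, which yields the main term. An off-diagonal term equals $(e_i\Delta_jv_i,Qe_j\Delta_iv_j)$, whose modulus is $\lesssim N^{-2}\E|Q_{ij}|$. Their total is $\lesssim N^{-1/2}$.

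(ii) A diagonal term equals $(e_jv_j,Q\theta_jl_j)$. Since $\|v_j\|\|l_j\|\lesssim1$, its modulus is $\lesssim N^{-1}\E|e_j^*Q\theta_j|\lesssim N^{-3/2}$. An off-diagonal term equals $(e_i\Delta_jv_i,Q\theta_j\Delta_il_j)$. H\"older's inequality with exponents $4,4,2$ bounds it by
\[
\frac2N\,\E\big[|e_i^*Q\theta_j|\,\|\Delta_jv_i\|\,\delta_{ij}\big]\lesssim\frac1N\Big(\frac\chi N\Big)^{1/2}(\E\delta_{ij}^2)^{1/2}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:diff}, the total is $\lesssim\chi^{1/2}$.

(iii) An off-diagonal term equals $(\theta_i\Delta_jl_i,a\theta_j\Delta_il_j)$. Its modulus is at most $4N^{-1}\E[\phi_{ij}\delta_{ij}^2]$, where $\phi_{ij}=|\theta_i^*a\theta_j|\one_{\{\|\theta_i\|\le2\}}$. By \eqref{eq:moments}, $\E\phi_{ij}^4\lesssim\chi/N$. The inequality $\phi\le\chi^{1/4}+\chi^{-3/4}\phi^4$ and Lemma~\ref{lem:diff} show that the total is $\lesssim\chi^{1/4}$.

A diagonal term is at most $N^{-1}\E[\theta_j^*a\theta_j\|l_j\|^2]$, and $\|l_j\|\lesssim1$. Write
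\[
\theta_j^*a\theta_j-m=m(\|\theta_j\|^2-1)+\sum_i(a_i-m)|e_i^*\theta_j|^2.
\]
The variables $a_i-m$, $i\ne j$, are centered, independent, and independent of $\theta_j$. Their contribution has second moment $\lesssim\E\|\theta\|_4^4\le\chi$. The term $i=j$ has mean modulus $\lesssim1/N$. Thus $\E|\theta_j^*a\theta_j-m|\lesssim\chi^{1/2}$, and (iii) follows from \eqref{eq:split}.
\end{proof}

Let $t_*=\inf\{t>0:m(t)<1\}$. The function
\[
\eta(t)=\sqrt t\,(1-m(t))
\]
is an increasing bijection from $(t_*,\infty)$ onto $(0,\infty)$. Since $m\le\min(1,1/t)$ on this interval,
\begin{equation}\label{eq:param}
\eta^2\le t\le(1+\eta)^2,\qquad \frac m{1-m}=\frac{m\sqrt t}\eta\le\frac1\eta.
\end{equation}

\begin{theorem}\label{thm:var}
Suppose $t>t_*$, and put $\eta=\eta(t)$ and $W=a(\bar\zeta V+Y/m)$. Then
\begin{equation}\label{eq:var}
\|a^{-1/2}(G-W)\|_\tau^2\le\frac{\|M^*G\|_\tau^2+\eta^2\|G\|_\tau^2}{1-m}+\negl.
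\end{equation}
\end{theorem}

\begin{proof}
We have $1/m\lesssim1$. Since $a|\zeta|^2=I-ta$ and the $ta_j\in[0,1]$ are i.i.d., Lemma~\ref{lem:orth}(i) gives
\[
\|V\|_\tau^2=\|G\|_\tau^2+\negl,\qquad (V,a|\zeta|^2V)=(1-tm)\|G\|_\tau^2+\negl.
\]
Expand the left side of \eqref{eq:var}, using \eqref{eq:split} and Lemma~\ref{lem:orth}(ii), (iii). Up to a negligible error, it is at most
\begin{multline*}
t\|G\|_\tau^2+\|\zeta G\|_\tau^2-2\operatorname{Re}(\zeta G,V)-\tfrac2m\|L\|_\tau^2+(1-tm)\|G\|_\tau^2+\tfrac1m\|L\|_\tau^2\\
=t(1-m)\|G\|_\tau^2+\|V-\zeta G\|_\tau^2-\tfrac1m\|L\|_\tau^2+\negl.
\end{multline*}
Finally, $t(1-m)=\eta^2/(1-m)$, and convexity gives
\[
\|V-\zeta G\|_\tau^2=\|M^*G-L\|_\tau^2\le\frac{\|M^*G\|_\tau^2}{1-m}+\frac{\|L\|_\tau^2}m.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:res}
Fix $k$. The following hold uniformly in the stated ranges.
\begin{enumerate}
\item[(a)] If $|z|$ and $\eta=\eta(t)$ lie in $[\Lambda^{-k},\Lambda^k]$, then
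\[
\E\tau(MM^*+\eta^2)^{-1}\le\frac{m(t)}{1-m(t)}+\negl.
\]
\item[(b)] Let $B$ be deterministic, with $0\preceq B\preceq I$ and $\tau(B)\ge\Lambda^{-6}$. If $\Lambda^{-6}\le|z|\le\Lambda^6$ and $\sigma\ge\Lambda^{-k}$, then
\[
\E\tau(MM^*+B+\sigma^2)^{-2}\le\Lambda^{252}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We use the identity $\|M^*G\|_\tau^2+(G,HG)=\E\tau G$.

(a) Take $H=\eta^2I$. Given the weights, $W$ has mean zero. So $\E\tau G=(a^{1/2},a^{-1/2}(G-W))$, and $\|a^{1/2}\|_\tau^2=m$. Cauchy--Schwarz and \eqref{eq:var} give $(\E\tau G)^2\le\frac m{1-m}\E\tau G+\negl$, which proves (a).

(b) Take $H=B+\sigma^2I$, and choose $t$ with $\eta=\eta(t)=\Lambda^{-63}$. By \eqref{eq:param}, $t\le4$ and $1/(1-m)\le2/\eta$. Since $\Lambda^{-7}\le|\zeta_j|\le\Lambda^7$, we have $\Lambda^{-14}/5\le a_j\le\Lambda^{14}$. Put $g=\|G\|_\tau$. Lemma~\ref{lem:orth}(i), (ii) give
\[
(W,BW)\ge(V,\zeta aBa\bar\zeta V)-\negl\ge\tfrac1{25}\Lambda^{-48}g^2-\negl.
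\]
On the other hand, $\|M^*G\|_\tau^2+(G,BG)\le\E\tau G\le g$. So \eqref{eq:var} gives
\[
(W,BW)\le2g+2\|G-W\|_\tau^2\le2g+4\Lambda^{77}g+4\Lambda^{-49}g^2+\negl.
\]
Comparing the two bounds yields $g\le\Lambda^{126}$.
\end{proof}

\begin{remark}
The exponent in (b) does not depend on $k$. This will let us choose $\sigma$ last.
\end{remark}

\section{Geometry of Nearly Invariant Subspaces}

We now show that the projection of a fresh column onto a large, nearly invariant subspace of $A^*$ has no heavy atom. The first step is deterministic: a matrix with eigenvalues away from zero has many approximate eigenvectors at some single point. Fix $0<\rho<1/2$ and put
\[
\mathcal R=\{z:\rho/e\le|z|\le e\Lambda^3\},\qquad\varepsilon=\Lambda^{-150}.
\]

\begin{lemma}\label{lem:planar}
Let $T$ be a $q\times q$ matrix with $\|T\|_{HS}^2\le2\Lambda^5q$ whose eigenvalues all have modulus at least $\rho$. Then for some $z\in\mathcal R$,
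\[
\sum_{i=1}^q\frac{\varepsilon^2}{(s_i(T-z)^2+\varepsilon^2)^2}\ge\Lambda^{-7}q.
\]
\end{lemma}

\begin{proof}
Suppose not. Write $T_z=T-z$ and $u(z)=\log\det(T_z^*T_z+\varepsilon^2)$. Direct differentiation gives the standard formula
\[
\nabla^2u=4\varepsilon^2\tr\big[(T_z^*T_z+\varepsilon^2)^{-1}(T_zT_z^*+\varepsilon^2)^{-1}\big].
\]
By Cauchy--Schwarz, $\nabla^2u\le4\Lambda^{-7}q$ on $\mathcal R$. Let $f(s)+s$ be the mean of $u/(2q)$ over the circle $|z|=e^s$. Then $f''\le2e^2/\Lambda$ on $J=[\log\rho-1,\,3\log\Lambda+1]$.

Jensen's formula for $\det T_z$ gives $f(s)\ge\max(0,\log\rho-s)$, so $f(\log\rho-1)\ge1$. Concavity of the logarithm gives
\[
f(s)\le\tfrac12\log\big(1+(2\Lambda^5+1)e^{-2s}\big).
\]
Thus $0\le f\le2/\Lambda$ on the last unit interval of $J$, and $f'\ge-2/\Lambda$ at some point of that interval. Integrating backwards from that point gives $f(\log\rho-1)=O(|J|^2/\Lambda)=o(1)$, a contradiction.
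\end{proof}

Let $\mathcal B$ be the set of matrices $B=N\E[\one_E\,\theta\theta^*]$ with $\tau(B)\ge\Lambda^{-6}$, where $E$ ranges over events determined by $(w,\theta)$. These matrices satisfy $0\preceq B\preceq I$. The next lemma makes Corollary~\ref{cor:res}(b) uniform over $\mathcal B$.

\begin{lemma}[The Good Event]\label{lem:good}
There is an event $\mathcal G$ of probability $1-o(1)$ on which the following hold. First, $\|A\|_{HS}^2\le\Lambda N$, and there are at most $\varepsilon^4N$ exceptional indices. Second, for all $B\in\mathcal B$, $z\in\mathcal R$ and $\sigma\ge\varepsilon$, every subspace on which
\begin{equation}\label{eq:small}
\|M_z^*u\|^2+u^*Bu\le\sigma^2\|u\|^2
\end{equation}
has dimension at most $C\Lambda^{252}\sigma^4N$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
The first assertions follow from Markov's inequality.

Give matrices the norm $\tau(B^*B)^{1/2}$, and consider the operator $\mathcal Kf=N\E[f\theta\theta^*]$ on $L^2$ of the law of $(w,\theta)$. The kernel of $\mathcal K^*\mathcal K$ is $N|\theta^*\theta'|^2$. So the fourth powers of the singular values of $\mathcal K$ sum to $N^2\E|\theta^*\theta'|^4\le2N\chi$, where $\theta'$ is an independent copy. Put $\delta=\varepsilon^4/4$. Then $\mathcal B$ lies within $\delta$ of the unit ball of a space of dimension at most $2N\chi\delta^{-4}$. By the volume bound, $\mathcal B$ contains an $\varepsilon^4$-net of cardinality $\exp(N\cdot\negl)$. Take also an $(\varepsilon/\Lambda)$-net of $\mathcal R$, of cardinality $\Lambda^{O(1)}$.

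For net points $B',z'$ and dyadic $\sigma'\in[\varepsilon,1]$, let $\mathcal N$ count the eigenvalues of $M_{z'}M_{z'}^*+B'$ in $[0,\sigma'^2]$. Corollary~\ref{cor:res}(b) gives $\E\mathcal N\le4\Lambda^{252}\sigma'^4N$. Replacing one pair $(w_j,\theta_j)$ changes $\mathcal N$ by at most one. By the bounded differences inequality \cite{BLM},
\[
\PP(\mathcal N>\E\mathcal N+\varepsilon^4N)\le\exp(-2\varepsilon^8N).
\]
A union bound over $B',z',\sigma'$ completes the definition of $\mathcal G$.

Given $B,z$, choose nearest net points $B',z'$. Then $\|M_z-M_{z'}\|\le\varepsilon$, and $B'-B$ has at most $\varepsilon^4N$ eigenvalues above $\varepsilon^2$. After losing that many dimensions, \eqref{eq:small} implies $\|M_{z'}^*u\|^2+u^*B'u\le5\sigma^2\|u\|^2$. Apply the min-max principle with dyadic $\sigma'\in[3\sigma,6\sigma]$. For $\sigma>1/6$ the claim is trivial.
\end{proof}

\begin{proposition}[No Heavy Atoms]\label{prop:atoms}
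Let $\nu$ be the law of a column, and suppose $\mathcal G$ holds. Let $F\subset\C^N$ have dimension $q\ge N\Lambda^{-4}$. Suppose that a linear map $T:F\to F$ has all eigenvalues of modulus at least $\rho$, and that $\|A^*|_F-T\|\le N^{-10}$. Then every Borel set $Z\subset\C^N$ with $\diam(P_FZ)\le N^{-10}$ satisfies $\nu(Z)\le\Lambda^{-5}$.
\end{proposition}

\begin{proof}
Suppose $\nu(Z)>\Lambda^{-5}$. The event
\[
E=\{w\theta\in Z,\ w\ge1/\Lambda,\ \|\theta\|^2\ge1/2\}
\]
has probability at least $\Lambda^{-5}/2$, so it defines some $B\in\mathcal B$. Fix $x_0\in Z$. If $u\in F$ is a unit vector orthogonal to $x_0$, then $|u^*\theta|\le\Lambda N^{-10}$ on $E$. Hence $u^*Bu\le N^{-18}$.

For $z\in\mathcal R$ and $\sigma\ge\varepsilon$, let $\mathcal N(\sigma)$ count the singular values of $T-\bar z$ that are at most $\sigma$. In the corresponding right singular space, impose the conditions $u\perp x_0$ and $(M_z^*u)_j=0$ for exceptional $j$. This costs at most $1+\varepsilon^4N$ dimensions. The remaining vectors satisfy
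\[
\|M_z^*u\|\le\Lambda\|(A-z)^*u\|\le\Lambda(\sigma+N^{-10})\|u\|,
\]
so they satisfy \eqref{eq:small} with $2\Lambda\sigma$ in place of $\sigma$. Lemma~\ref{lem:good} gives $\mathcal N(\sigma)\le C'\Lambda^{260}\sigma^4q$. Summing over dyadic $\sigma$, we obtain
\[
\sum_i\frac{\varepsilon^2}{(s_i(T-\bar z)^2+\varepsilon^2)^2}\le\varepsilon^2\Lambda^{261}q=\Lambda^{-39}q\qquad(z\in\mathcal R).
\]
Since $\|T\|_{HS}^2\le2\Lambda N\le2\Lambda^5q$, this contradicts Lemma~\ref{lem:planar}.
\end{proof}

\begin{remark}
Both $F$ and $Z$ may depend on $A$. Near invariance cannot be dropped. A sign tensor is orthogonal to $(e_1-e_2)\otimes\C^{N/n}$ with probability $1/2$.
\end{remark}

\section{Analysis of the Smallest Singular Values}

This section turns a near dependence at one typical shift into many constraints on many columns. Its three lemmas are deterministic. Let $\mathcal A=\{z:2\rho\le|z|\le1/\rho\}$.

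\begin{lemma}\label{lem:const}
Let $P$ be a nonzero vector-valued polynomial of degree at most $N$, and let $z$ be uniform on $\mathcal A$. For every $b\in\C$,
\[
\E_z\big|\log\|P(z+b)\|-\log\|P(z)\|\big|\le C_\rho N|b|.
\]
\end{lemma}

\begin{proof}
For $P(z)=z-\lambda$, the left side is at most $|b|\int_0^1\E_z|z+sb-\lambda|^{-1}ds\le C_\rho|b|$. Factorization gives the scalar case. In general, $\log\|P(z)\|=\E_g\log|g^*P(z)|+c$, where $g$ is a standard complex Gaussian vector and $c$ is an absolute constant.
\end{proof}

\begin{lemma}[Independence of Approximate Eigenvectors]\label{lem:indep}
Let $T$ be a square matrix with $\|T\|\le N$, and let $h\le N$. Let $z_0,\dots,z_{h-1}$ be $N^{-6}$-separated points of modulus at most $N$. If $\|(T-z_l)u_l\|\le N^{-10h}\|u_l\|$ for all $l$, then
\[
\Big\|\sum_lu_l\Big\|\ge N^{-8h}\max_l\|u_l\|.
\]
\end{lemma}

\begin{proof}
Assume $h\ge2$ and $\max_l\|u_l\|=\|u_0\|=1$. Let $p(x)=\prod_{l\ge1}(x-z_l)$. Telescoping gives $\|p(T)u_0-p(z_0)u_0\|\le h(2N)^{h-2}N^{-10h}$. For $l\ge1$ we have $\|p(T)u_l\|\le(2N)^{h-2}N^{-10h}$. Hence
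\[
(2N)^{h-1}\Big\|\sum_lu_l\Big\|\ge\Big\|p(T)\sum_lu_l\Big\|\ge N^{-6(h-1)}-(2N)^{h-1}N^{-10h},
\]
which implies the claim.
\end{proof}

Fix integers $1\le r,h\le N$ and $z\in\mathcal A$. Put $\delta=N^{-50h}$ and $z_l=z+lN^{-6}$ for $0\le l<h$. Let $A_j(z)$ be $A-z$ with column $j$ deleted. Define
\begin{equation}\label{eq:pi}
\begin{split}
\pi_j(z)&=\delta^2\big[\big((A-z)^*(A-z)+\delta^2\big)^{-1}\big]_{jj}\\
&=\Big(1+(X_j-ze_j)^*\big(A_j(z)A_j(z)^*+\delta^2\big)^{-1}(X_j-ze_j)\Big)^{-1},
\end{split}
\end{equation}
where the second line is the Schur complement formula. Let $E_{jl}$ be the spectral subspace of $A_j(z_l)A_j(z_l)^*$ for the interval $[0,N^2\delta^2]$, and put
\[
F_j=\sum_lE_{jl},\qquad Z_j=\big\{x:\|P_{E_{jl}}(x-z_le_j)\|\le2N\sqrt\delta\ \text{ for all }l\big\}.
\]
Neither $F_j$ nor $Z_j$ depends on $X_j$.

\begin{lemma}[Amplification of Codimension]\label{lem:amp}
Suppose that $\|A\|\le N$, $s_r(A-z)\le\delta$, and
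\begin{equation}\label{eq:stable}
\tfrac12\le\pi_j(z_l)/\pi_j(z)\le2\qquad\text{for all }j,l.
\end{equation}
Then at least $hr/5$ indices $j$ have the following properties:
\[
X_j\in Z_j,\qquad\dim F_j\ge hr/5,\qquad\diam(P_{F_j}Z_j)\le N^{-10},
\]
and $\|A^*|_{F_j}-T\|\le N^{-10}$ for a map $T:F_j\to F_j$ with eigenvalues among the $\bar z_l$.
\end{lemma}

\begin{proof}
We have $\sum_j\pi_j(z)\ge r/2$, so
\[
\sum_i\frac{\delta^2}{s_i(A-z_l)^2+\delta^2}=\sum_j\pi_j(z_l)\ge r/4.
\]
Singular values above $N\delta$ contribute at most $1/N$. Thus each $A-z_l$ has at least $r/5$ singular values in $[0,N\delta]$. Since $A_j(z_l)A_j(z_l)^*\preceq(A-z_l)(A-z_l)^*$, we get $\dim E_{jl}\ge r/5$. Let $S=\{j:\pi_j(z)\ge\delta\}$.

First, we show that $S$ is large. Let $x$ be a unit vector in the right singular space of $A-z_l$ for $[0,N\delta]$. Then $|x_j|^2\le2N^2\pi_j(z_l)$, so $\|x_{S^c}\|\le2N^{3/2}\sqrt\delta$. Hence $\|x_S\|\ge1/2$, and the principal submatrix $A_{SS}$ satisfies
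\[
\|(A_{SS}-z_l)x_S\|\le N\delta+N\|x_{S^c}\|\le N^{-10h}\|x_S\|.
\]
Restriction to $S$ is injective on each of the $h$ singular spaces. By Lemma~\ref{lem:indep}, their images form a direct sum in $\C^S$. Therefore $|S|\ge hr/5$.

Second, let $j\in S$. Since $\pi_j(z_l)\ge\delta/2$, the second line of \eqref{eq:pi} gives
\[
\|P_{E_{jl}}(X_j-z_le_j)\|^2\le2N^2\delta^2\cdot2/\delta.
\]
Thus $X_j\in Z_j$. Adding the contribution of the other columns, we get $\|(A^*-\bar z_l)u\|\le3N\sqrt\delta\,\|u\|$ for $u\in E_{jl}$. By Lemma~\ref{lem:indep}, the sum defining $F_j$ is direct, so $\dim F_j\ge hr/5$. Moreover, every unit $u\in F_j$ equals $\sum_lu_l$ with $u_l\in E_{jl}$ and $\|u_l\|\le N^{8h}$.

Define $T$ as multiplication by $\bar z_l$ on $E_{jl}$. For $x,x'\in Z_j$, both $\|A^*u-Tu\|$ and $|u^*(x-x')|$ are at most $hN^{8h}\cdot4N\sqrt\delta\le N^{-10}$.
\end{proof}

\begin{proposition}\label{prop:small}
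Let $z$ be uniform on $\mathcal A$ and independent of $A$. Put $k_N=\lceil N\Lambda^{-3}\rceil$. With probability $1-o(1)$,
\[
\sum_{i\le k_N}\log^-s_i(A-z)=O(N/\Lambda),\qquad\text{where }\log^-s=\max(0,-\log s).
\]
\end{proposition}

\begin{proof}
Fix $r\le k_N$ and take $h=\lceil k_N/r\rceil$. By Cramer's rule and the Cauchy--Binet formula, $\pi_j$ is a ratio of squared norms of two vector-valued polynomials of degree at most $N$. Lemma~\ref{lem:const} gives $\E_z|\log(\pi_j(z_l)/\pi_j(z))|=O(N^{-4})$. So \eqref{eq:stable} fails with probability $O(N^{-2})$.

Suppose that $\mathcal G$ and \eqref{eq:stable} hold, and that $s_r(A-z)\le\delta$. By Lemma~\ref{lem:amp} and Proposition~\ref{prop:atoms}, at least $hr/5$ of the events
\[
\{X_j\in Z_j,\ \nu(Z_j)\le\Lambda^{-5}\},\qquad1\le j\le N,
\]
occur. Each has probability at most $\Lambda^{-5}$, because $X_j$ is independent of $Z_j$. By Markov's inequality,
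\[
\PP\big(\mathcal G\cap\{s_r(A-z)\le N^{-50h}\}\big)\le\frac{5N}{hr}\Lambda^{-5}+O(N^{-2})\le6\Lambda^{-2}.
\]
Take a union bound over the $O(\Lambda)$ powers of two $r\le k_N$. For $r\le i<2r$ we then have $\log^-s_i\le50h\Lambda\le200\Lambda k_N/i$. Summing over $i\le k_N$ finishes the proof.
\end{proof}

\begin{remark}
The randomness of $z$ is used only to obtain \eqref{eq:stable}. No claim is made at a prescribed shift such as $z=0$, where the matrix may be singular.
\end{remark}

\section{The Main Theorem}

It remains to compute the logarithmic potential. An exact second moment gives the upper bound. Corollary~\ref{cor:res}(a) and Proposition~\ref{prop:small} give the matching lower bound.

\begin{theorem}\label{thm:main}
Let $A$ be an $N\times N$ matrix whose columns are i.i.d.\ and admissible with limit weight $\omega$, in the sense of Definition~\ref{def:adm}. Then $\mu_A$ converges weakly in probability to the measure $\mu_\omega$ in \eqref{eq:limit}. In particular, the circular law holds for i.i.d.\ columns with $\E X=0$ and $\E XX^*=I/N$ that satisfy \eqref{eq:simple}.
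\end{theorem}

\begin{proof}
For $z\ne0$, put
\begin{gather*}
U_N(z)=\frac1N\log|\det(A-z)|,\\
\varphi(t)=\E\log(t\omega^2+|z|^2),\qquad U(z)=\frac12\max_{t\ge0}(\varphi(t)-t).
\end{gather*}
With $r=|z|$, the maximizer is $t_\omega(r)$ for $r<1$, and it is $t_\omega(r):=0$ for $r\ge1$. Hence $U=\log r$ for $r\ge1$, and for $r<1$,
\[
r\,\partial_rU=\E\frac{r^2}{t_\omega(r)\omega^2+r^2}=1-t_\omega(r).
\]
So $U$ is the logarithmic potential of $\mu_\omega$. We show that $U_N(z)-U(z)\to0$ in probability when $z$ is uniform on $\mathcal A$.

\emph{Step 1: the upper bound.} Fix $z\neq0$ and expand $\det(A-z)$ in principal minors, as in \cite{BCG}. Given the weights, distinct minors are orthogonal because the columns are centered. By isotropy, the minor indexed by $S$ has second moment $|S|!N^{-|S|}\prod_{j\in S}w_j^2$. Therefore
\[
\E\big[|\det(A-z)|^2\mid(w_j)\big]=\int_0^\infty Ne^{N(\varphi_N(t)-t)}dt,\qquad\varphi_N(t)=\frac1N\sum_j\log(tw_j^2+|z|^2).
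\]
Fix $s>t_\omega(r)$. By the law of large numbers, $\varphi_N(s)\to\varphi(s)$ and $\varphi_N'(s)\to\varphi'(s)<1$ in probability. Bound the concave function $\varphi_N$ by its tangent at $s$, and apply Markov's inequality. This gives $2U_N(z)\le\varphi(s)-s\varphi'(s)+o(1)$ with probability $1-o(1)$. As $s\downarrow t_\omega(r)$, the quantity $\varphi(s)-s\varphi'(s)$ tends to $2U(z)$.

\emph{Step 2: the regularized determinant.} Keep $z$ fixed. Let
\[
D(\eta)=\tau\log(MM^*+\eta^2),\qquad\Psi(t)=\E\log(t+|\zeta_1|^2)-tm(t)^2\quad(t>t_*).
\]
Differentiation gives
\[
\Psi'(t)=m(1-m-2tm')=\frac m{1-m}\,\frac{d}{dt}\eta(t)^2.
\]
Choose $t_0$ with $\eta_0:=\eta(t_0)=\Lambda^{-8}$, and let $t_1=\Lambda^3$. Integrating Corollary~\ref{cor:res}(a) with respect to $\eta^2$, we get
\begin{align*}
\E D(\eta_0)-\Psi(t_0)&\ge\E D(\eta(t_1))-\Psi(t_1)-\negl\\
&\ge\log\eta(t_1)^2-\log(t_1+|z|^2\Lambda^2)-\negl=-o(1).
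\end{align*}
The function $\Psi$ is increasing, and either $t_*=0$ or $m(t_*)=1$. Thus
\[
\Psi(t_0)\ge\E\log(t_*+|\zeta_1|^2)-t_*=\max_{t\ge0}\big(\E\log(t+|\zeta_1|^2)-t\big).
\]
Taking $t=t_\omega(r)$ shows that $\E D(\eta_0)+\E\log\hat w_1^2\ge2U(z)-o(1)$.

Deleting column $j$ lowers $ND(\eta_0)$ by an amount between $0$ and $\|y_j\|^2/\eta_0^2$. The Efron--Stein inequality \cite{BLM} gives $\operatorname{Var}D(\eta_0)\le\Lambda^{O(1)}/N$. Now let $\hat M=(A-z)\diag(\hat w_j)^{-1}$. Deleting all exceptional columns of $M$ lowers $D(\eta_0)$ by a negligible amount in expectation, and inserting those of $\hat M$ can only raise it. So, with probability $1-o(1)$,
\begin{equation}\label{eq:reg}
\tau\log(\hat M\hat M^*+\eta_0^2)+\frac1N\sum_j\log\hat w_j^2\ge2U(z)-o(1).
\end{equation}

\emph{Step 3: removing the regularization.} Put $\sigma=\Lambda^{-4}$. By Corollary~\ref{cor:res}(a) and \eqref{eq:param}, the expected number of singular values of $M$ in $[0,\sigma]$ is at most
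\[
2\sigma^2N\,\E\tau(MM^*+\sigma^2)^{-1}\le3\sigma N.
\]
Passing to $\hat M$ changes this count by at most the number of exceptional columns. Hence $s_i(\hat M)>\sigma$ for all $i>k_N$, with probability $1-o(1)$. Also $s_i(\hat M)\ge s_i(A-z)/\Lambda$. The left side of \eqref{eq:reg} therefore exceeds $2U_N(z)$ by
\[
\frac1N\sum_i\log\Big(1+\frac{\eta_0^2}{s_i(\hat M)^2}\Big)\le\Lambda^{-8}+\frac1N\sum_{i\le k_N}\big(\log2+2\log^-s_i(A-z)\big).
\]
For $z$ uniform on $\mathcal A$, this tends to zero in probability by Proposition~\ref{prop:small}. The statements proved for fixed $z$ pass to random $z$ by dominated convergence. Thus $U_N(z)-U(z)\to0$ in probability.

\emph{Step 4: the eigenvalues.} Since $\rho$ was arbitrary, $U_N\to U$ in measure with respect to $\PP\otimes dz$ on every disc $\mathcal D$. By Cauchy--Schwarz and Schur's inequality $\sum_i|\lambda_i|^2\le\|A\|_{HS}^2$,
\[
\E\int_{\mathcal D}U_N^2\,dz\le C_{\mathcal D}\big(1+N^{-1}\E\|A\|_{HS}^2\big)=2C_{\mathcal D}.
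\]
Hence $\E\int_{\mathcal D}|U_N-U|\,dz\to0$. For smooth compactly supported $f$,
\[
\int f\,d\mu_A=\frac1{2\pi}\int U_N\nabla^2f\,dz\longrightarrow\frac1{2\pi}\int U\nabla^2f\,dz=\int f\,d\mu_\omega
\]
in probability. Since $\mu_\omega$ is a probability measure, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:normalized} and~\ref{thm:transition}]
Proposition~\ref{prop:tensor} and Theorem~\ref{thm:main} cover every case except $\gamma=\infty$. In that case $\E\xi^4>1$ and $d/n\to\infty$. With $R=\|x_1\|^2/n$, the central limit theorem and Fatou's lemma give
\[
\E\sqrt R=1-\tfrac12\E(\sqrt R-1)^2\le1-c/n
\]
for some $c>0$. Weyl's inequality and the triangle inequality for the trace norm give $\sum_i|\lambda_i|\le\sum_is_i(A)\le\sum_j\|X_j\|$. Therefore $\E\int|z|\,d\mu_A\le e^{-cd/n}\to0$.
\end{proof}

\begin{remark}
For symmetric sub-Weibull coordinates of nonconstant modulus, the transition occurs at $d\asymp n$ for every $\alpha$. Its profile depends only on the fourth moment. By Theorem~\ref{thm:normalized}, normalizing the columns removes the transition.
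\end{remark}

\section{Conclusion}

\subsection{Summary of contributions}
\begin{itemize}
\item \textbf{A general circular law.} For i.i.d.\ centered isotropic columns, the moment condition \eqref{eq:simple} suffices.
\item \textbf{Tensors.} With symmetric i.i.d.\ coordinates of finite fourth moment, normalized tensors obey the circular law whenever $n^d\to\infty$, except for signs with $n=2$. Theorem~\ref{thm:transition} describes the effect of the lengths when $n\to\infty$.
\item \textbf{Amplification of codimension.} Lemma~\ref{lem:amp} replaces the distance to a hyperplane by the distance to a subspace of large codimension. It makes no distributional assumption.
\end{itemize}

\subsection{Future directions}
\begin{itemize}
\item \textbf{The rate.} We do not know whether it suffices that the left side of \eqref{eq:simple} tend to zero.
\item \textbf{Skewed coordinates.} Without symmetry, our tensor result covers only $d=n^{o(1)}$. Normalizing a skewed vector generally destroys exact isotropy.
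\item \textbf{Invertibility.} Our method does not decide for which fixed $n$ the square matrix of sign tensors is invertible with high probability.
\end{itemize}

\end{document}
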